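# A Short Proof of the Linear Convergence of Projected Bures-Wasserstein Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. (2024) state that projected Bures-Wasserstein (BW) gradient descent converges linearly when the objective is Euclidean strongly convex and smooth, the constraint set is Euclidean convex, and the eigenvalues of the iterates stay in a fixed positive interval. We give a one-page proof by elementary matrix algebra. In terms of matrix factors, each step minimizes a quadratic upper bound on the objective, and it suffices to evaluate this bound at one point. The resulting contraction factor is $1-\alpha\eta\lambda_{\min}/2$, which is optimal up to the constant $1/2$. One-dimensional examples show that the step size and rate formulas of the original statement need correction. Our theorem contains the corrected statement.

## 1. Introduction

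Let $\mathbb S^n_+$ be the set of real $n\times n$ positive definite matrices. We study the problem

$$\min_\Sigma f(\Sigma)\quad\text{subject to }\Sigma\in C, \tag{1}$$

where $C\subseteq\mathbb S^n_+$ is convex and $f$ is strongly convex and smooth, all in the Euclidean sense. Optimization over covariance matrices arises in computing Gaussian barycenters (Chewi et al., 2020; Altschuler et al., 2021) and in distributionally robust estimation (Nguyen et al., 2023). The BW geometry suits these applications, but neither $f$ nor $C$ need be geodesically convex in it.

The main result of Fan et al. (2024, Theorem 4.10) is that projected BW gradient descent nevertheless converges linearly. Their argument works on the manifold. It combines a variational inequality for the projection, a curvature comparison, perturbation bounds for polar decompositions and Lyapunov equations, and a second-order estimate for compositions of transport maps. We show that none of these tools is needed.

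### 1.1. Our Contributions

**An elementary proof of linear convergence** We prove linear convergence for every Euclidean convex constraint set (Theorem 4.4). The whole proof consists of Lemma 2.1, identity (6), Lemma 3.1, Proposition 4.1 and Lemma 4.3. Each is proved here in a few lines. The only property of the projection that we use is that it returns a nearest point.

**A sharp rate and a corrected statement** Our step size and contraction factor involve no explicit condition number, radius or dimension. Section 5 compares them with the original formulas. The printed step size bound has $\beta'^{-1/2}$ where its derivation needs $\beta'^{-1}$, and under the printed bound the algorithm can cycle. We cover the whole corrected range, with a rate that no valid bound can improve by more than an absolute constant.

### 1.2. Related Works

**BW Gradient Descent** Chewi et al. (2020) and Altschuler et al. (2021) obtain linear rates for barycenters from a Polyak-Łojasiewicz (PL) inequality. The closest recent work is Afham (2026), who lifts both the gradient step and the projection to matrix factors and obtains a short convergence argument. That argument treats barycenter-type objectives on a spectral interval containing the unconstrained optimum, and it rests on the non-expansiveness of eigenvalue clipping. To our knowledge, Fan et al. (2024) give the only earlier analysis for general $f$ and $C$.

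**Optimization over Matrix Factors** The parametrization $\Sigma=XX^\top$ is that of Burer & Monteiro (2003), and its link with BW geometry is well known (Bhatia et al., 2019; Luo & García Trillos, 2022). Bhojanapalli et al. (2016) analyze unconstrained gradient descent on the factor. Park et al. (2016) prove local linear convergence under convex factor constraints whose projection is a rescaling. In our setting the set of feasible factors is usually not convex.

**Comparison along a Segment** Testing an upper model on the segment from the iterate to the optimum is a device of Nesterov (2013). Karimi et al. (2016) express the PL inequality for constrained problems through the decrease of such a model. Zhang et al. (2020) and Fatkhullin et al. (2024) pull the segment back through an invertible change of variables on a convex domain. We borrow these ideas. Our observation is that they apply to the BW projection onto any convex $C$, although $X\mapsto XX^\top$ is not injective and the feasible factors need not form a convex set.

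## 2. Backgrounds

**Notations** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with $\|\cdot\|_F$ the associated norm and $\|\cdot\|$ the operator norm. A *factor* of $A$ is a matrix $Z\in\mathbb R^{n\times n}$ with $ZZ^\top=A$. The Euclidean gradient $Df(\Sigma)$ is a symmetric matrix, and $\Sigma^\star$ is the solution of (1).

### 2.1. Euclidean Convexity and Smoothness

Throughout, $C$ is convex, and there are constants $0<\alpha\le\beta$ such that for all $\Sigma,Y\in C$,

$$\frac\alpha2\|Y-\Sigma\|_F^2\le f(Y)-f(\Sigma)-\langle Df(\Sigma),Y-\Sigma\rangle\le\frac\beta2\|Y-\Sigma\|_F^2. \tag{2}$$

We also assume the Lipschitz bound $\|Df(\Sigma)\|\le L$. It is needed only at the points $\Sigma$ from which a step is taken.

### 2.2. The BW Distance

The BW distance $d$ is defined by

$$d^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}\big((A^{1/2}BA^{1/2})^{1/2}\big).$$

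We need one classical fact about it (see Bhatia et al., 2019).

**Lemma 2.1.** *For $A\succ0$ and $W\in\mathbb R^{n\times n}$,*

$$d(A,WW^\top)=\min\{\|Z-W\|_F: ZZ^\top=A\}.$$

*Proof.* The factors of $A$ are the matrices $A^{1/2}U$ with $U$ orthogonal. With $N=A^{1/2}W$,

$$\|A^{1/2}U-W\|_F^2=\operatorname{tr}A+\operatorname{tr}(WW^\top)-2\langle U,N\rangle.$$

By the singular value decomposition, the maximum of $\langle U,N\rangle$ over orthogonal $U$ is $\operatorname{tr}\big((NN^\top)^{1/2}\big)$. ∎

### 2.3. Projected BW Gradient Descent Update

**Algorithm 1** (Fan et al., 2024). Given $\Sigma_0\in C$ and $\eta>0$, set $\Sigma_{k+1}=\Sigma_k^+$, where

$$\tilde\Sigma=(I-2\eta Df(\Sigma))\,\Sigma\,(I-2\eta Df(\Sigma)),\qquad \Sigma^+\in\operatorname*{argmin}_{Y\in C}d(Y,\tilde\Sigma). \tag{3}$$

As in that paper, the minimizers in (1) and (3) are understood to exist. This is automatic when $C$ is closed in the space of symmetric matrices, since both objectives then have compact sublevel sets.

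## 3. Analysis for Unconstrained Problems

We first describe a single step in terms of factors, and treat the unconstrained case as a warm-up. Fix $\Sigma\in C$ and put

$$G=Df(\Sigma),\qquad X=\Sigma^{1/2},\qquad W=X-2\eta GX, \tag{4}$$

so that $\tilde\Sigma=WW^\top$. Define the quadratic model

$$m(Z)=\frac1{2\eta}\big(\|Z-W\|_F^2-\|X-W\|_F^2\big). \tag{5}$$

Writing $H=Z-X$ and expanding gives

$$m(Z)=2\langle GX,H\rangle+\frac1{2\eta}\|H\|_F^2,\qquad \langle G,ZZ^\top-\Sigma\rangle=2\langle GX,H\rangle+\langle H,GH\rangle.$$

Subtracting, we obtain the identity on which the proof rests:

$$m(Z)=\langle G,ZZ^\top-\Sigma\rangle+\Big\langle H,\Big(\frac1{2\eta}I-G\Big)H\Big\rangle. \tag{6}$$

Thus $m$ is the Euclidean linearization of $f$ plus a weighted squared distance between factors. Weighted distances of this kind underlie the generalized BW geometry of Han et al. (2021).

**Verifying the Descent Condition**

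For any $C$, the model bounds the change in $f$ from above.

**Lemma 3.1.** *Suppose that $ZZ^\top\in C$, that $\Sigma,ZZ^\top\preceq\lambda_{\max}I$, and that*

$$\eta\le\frac1{4\beta\lambda_{\max}+2L}. \tag{7}$$

*Then $f(ZZ^\top)-f(\Sigma)\le m(Z)$.*

*Proof.* We have $ZZ^\top-\Sigma=ZH^\top+HX^\top$ and $\|Z\|,\|X\|\le\sqrt{\lambda_{\max}}$. Hence

$$\frac\beta2\|ZZ^\top-\Sigma\|_F^2\le2\beta\lambda_{\max}\|H\|_F^2\le\Big(\frac1{2\eta}-L\Big)\|H\|_F^2.$$

Since $G\preceq LI$, the right side is at most the last term of (6). The upper bound in (2) finishes the proof. ∎

This already gives the unconstrained result of Fan et al. (2024, Theorem 3.9), with better constants. It is not used later.

**Theorem 3.2.** *If $C=\mathbb S^n_+$ and $\eta\le(16\beta\|\Sigma\|+2L)^{-1}$, then*

$$f(\Sigma^+)-f(\Sigma^\star)\le\big(1-4\alpha\eta\lambda_{\min}(\Sigma)\big)\big(f(\Sigma)-f(\Sigma^\star)\big).$$

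*Proof.* As $2\eta L<1$, we have $0\prec WW^\top\preceq4\|\Sigma\|I$, and so $\Sigma^+=WW^\top$. Lemma 3.1 gives

$$f(\Sigma^+)-f(\Sigma)\le m(W)=-2\eta\|GX\|_F^2\le-2\eta\lambda_{\min}(\Sigma)\|G\|_F^2.$$

The lower bound in (2) gives $\|G\|_F^2\ge2\alpha\big(f(\Sigma)-f(\Sigma^\star)\big)$. ∎

## 4. Analysis for Constrained Problems

We keep the notation (4)–(5) and return to a general convex set $C$.

### 4.1. The BW Projection in Terms of Factors

The projected step minimizes the model over all feasible factors.

**Proposition 4.1.** *There is a factor $X_+$ of $\Sigma^+$ such that $m(X_+)\le m(Z)$ whenever $ZZ^\top\in C$.*

*Proof.* Let $X_+$ be a factor of $\Sigma^+$ nearest to $W$. By Lemma 2.1 and (3),

$$\|X_+-W\|_F=d(\Sigma^+,\tilde\Sigma)\le d(ZZ^\top,\tilde\Sigma)\le\|Z-W\|_F.$$

The claim follows from (5). ∎

### 4.2. Convergence Analysis

We work under Assumption 4.5 of Fan et al. (2024). As in their proof, it includes the initial point.

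**Assumption 4.2.** There are constants $0<\lambda_{\min}\le\lambda_{\max}$ such that $\lambda_{\min}I\preceq\Sigma_k\preceq\lambda_{\max}I$ for all $k\ge0$.

In view of Lemma 3.1 and Proposition 4.1, it remains to find one feasible factor at which $m$ is sufficiently negative.

#### 4.2.1. Verifying a PL Inequality for the Model

**Lemma 4.3.** *Suppose that $\Sigma\succeq\lambda_{\min}I$, $2\eta L\le1$ and $t:=\alpha\eta\lambda_{\min}/2\le1$. Then $Y=\Sigma+t(\Sigma^\star-\Sigma)$ lies in $C$, and*

$$m(Y^{1/2})\le-t\big(f(\Sigma)-f(\Sigma^\star)\big).$$

*Proof.* Convexity gives $Y\in C$. Put $Z=Y^{1/2}$. Then $H=Z-X$ is symmetric and $Y-\Sigma=ZH+HX$. Since $Z\succeq0$ and $X\succeq\sqrt{\lambda_{\min}}\,I$,

$$\|H\|_F\|Y-\Sigma\|_F\ge\langle H,Y-\Sigma\rangle=\operatorname{tr}(HZH)+\operatorname{tr}(HXH)\ge\sqrt{\lambda_{\min}}\,\|H\|_F^2.$$

This proves the classical square root bound $\|H\|_F^2\le\|Y-\Sigma\|_F^2/\lambda_{\min}$ (cf. van Hemmen & Ando, 1980). Also $\frac1{2\eta}I-G\preceq\frac1\eta I$, because $2\eta L\le1$. Therefore (6) gives

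$$\begin{aligned}m(Z)&\le t\langle G,\Sigma^\star-\Sigma\rangle+\frac{t^2}{\eta\lambda_{\min}}\|\Sigma^\star-\Sigma\|_F^2\\&=t\Big(\langle G,\Sigma^\star-\Sigma\rangle+\frac\alpha2\|\Sigma^\star-\Sigma\|_F^2\Big)\\&\le t\big(f(\Sigma^\star)-f(\Sigma)\big),\end{aligned}$$

where the last line is the lower bound in (2). ∎

#### 4.2.2. Linear Convergence Result

**Theorem 4.4.** *Let $C$ be Euclidean convex, and let $f$ be Euclidean $\alpha$-strongly convex, $\beta$-smooth and $L$-Lipschitz as in Section 2.1. If Assumption 4.2 holds and $0<\eta\le(4\beta\lambda_{\max}+2L)^{-1}$, then for every $k\ge0$,*

$$f(\Sigma_k)-f(\Sigma^\star)\le\Big(1-\frac{\alpha\eta\lambda_{\min}}2\Big)^k\big(f(\Sigma_0)-f(\Sigma^\star)\big).$$

*Proof.* The step size bound gives $2\eta L\le1$ and $t=\alpha\eta\lambda_{\min}/2\le1/8$. At $\Sigma=\Sigma_k$, apply Lemma 3.1, Proposition 4.1 and Lemma 4.3 in this order:

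$$f(\Sigma_{k+1})-f(\Sigma_k)\le m(X_+)\le m(Y^{1/2})\le-t\big(f(\Sigma_k)-f(\Sigma^\star)\big).$$

So each step multiplies the optimality gap by at most $1-t$. ∎

## 5. Comparison with the Original Statement

This section is not part of the proof. Its examples are verified in the appendices.

Put $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\beta'=5\beta\lambda_{\max}+2L$, and let $\lesssim$ hide an absolute constant. As printed, Theorem 4.10 of Fan et al. (2024) assumes

$$\eta\le\tfrac14\min\big\{(\sqrt\kappa L)^{-1},\ \beta'^{-1/2},\ (4\kappa^{3/2}L)^{-1}\big\} \tag{8}$$

and concludes that

$$f(\Sigma_k)-f(\Sigma^\star)\lesssim(1-\eta\tilde\mu/16)^k\big(f(\Sigma_0)-f(\Sigma^\star)\big). \tag{9}$$

Their formula for $\tilde\mu$ can be written as

$$\tilde\mu\gtrsim\frac{\alpha\lambda_{\min}}Q,\qquad Q=(\beta'+1)\kappa^6L\rho^2\max\{1,\lambda_{\min}^{1/2}\}(\eta^{-1}+\eta^3), \tag{10}$$

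where $\rho$ enters their proof as the radius of a BW ball containing $C$.

**The step size** Their Section 4.3.2 uses (8) to obtain

$$\beta'\eta^2/2+\sqrt\kappa L\eta^2-\eta\le-\eta/2.$$

This inequality forces $\eta\le1/\beta'$, so the middle entry of (8) should be $\beta'^{-1}$. Every $\eta\le1/\beta'$ satisfies (7). Theorem 4.4 therefore covers the corrected range and drops both restrictions involving $\kappa$. It also covers (8) exactly as printed whenever $\beta'\le16$. For general $\beta'$, a correction is unavoidable.

**Proposition 5.1.** *There are instances satisfying (2), the Lipschitz bound, Assumption 4.2 and (8) on which Algorithm 1 alternates forever between two non-optimal points.*

**The rate** Theorem 4.4 gives (9) with prefactor $1$ and $\tilde\mu=8\alpha\lambda_{\min}$. For $Q\gtrsim1$ this implies the rate (10) and improves it by a factor of order $Q$. For very small $Q$, formula (10) promises a rate that is impossible.

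**Proposition 5.2.** *Fix $0<\alpha\le\beta$, $L>0$, $\rho>0$, $0<\lambda_{\min}<\lambda_{\max}$ and $\eta$ satisfying (7). If (9) holds for all instances with these parameters, then $\tilde\mu\le128\,\alpha\lambda_{\min}$.*

Formula (10) specifies $\tilde\mu$ only up to an absolute constant. Hence, throughout the corrected step size range, Theorem 4.4 implies the stated rate for every choice of parameters for which that rate is true.

**The PL inequality** We measure progress by the model $m$, whereas Lemma 4.7 of Fan et al. (2024) measures it by the squared step length. That lemma asserts

$$\tilde\mu\big(f(\Sigma)-f(\Sigma^\star)\big)\le\eta^{-2}d^2(\Sigma,\Sigma^+). \tag{11}$$

Inequality (11) can fail when the constraint is active, so our proof also closes a gap in the original argument.

**Proposition 5.3.** *For $n=1$, $C=[1,4]$, $f(x)=x^2/2$ and any $0<\eta<1/2$, no $\tilde\mu>0$ makes (11) hold for all $\Sigma\in C$.*

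## 6. Conclusion

A projected BW gradient step minimizes a quadratic model over the factors of feasible matrices. Smoothness makes the model an upper bound on the change in $f$. Strong convexity makes it sufficiently negative at one point of the Euclidean segment to the optimum. Together these facts give linear convergence at a rate that is sharp up to an absolute constant. As in the original theorem, the eigenvalue bounds on the iterates remain a hypothesis to be checked in each application.

## References

Afham, A. Projected Riemannian gradient descent for the Bures-Wasserstein barycenter: Dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.

Altschuler, J., Chewi, S., Gerber, P., and Stromme, A. Averaging on the Bures-Wasserstein manifold: Dimension-free convergence of gradient descent. *NeurIPS*, 2021.

Bhatia, R., Jain, T., and Lim, Y. On the Bures-Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37(2):165–191, 2019.

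Bhojanapalli, S., Kyrillidis, A., and Sanghavi, S. Dropping convexity for faster semi-definite optimization. *COLT*, 2016.

Burer, S. and Monteiro, R. D. C. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95:329–357, 2003.

Chewi, S., Maunu, T., Rigollet, P., and Stromme, A. Gradient descent algorithms for Bures-Wasserstein barycenters. *COLT*, 2020.

Fan, J., Han, Y., Liu, Z., Cai, J.-F., Wang, Y., and Zhou, Z. On the convergence of projected Bures-Wasserstein gradient descent under Euclidean strong convexity. *ICML*, PMLR 235:12832–12857, 2024.

Fatkhullin, I., He, N., and Hu, Y. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

Han, A., Mishra, B., Jawanpuria, P., and Gao, J. Learning with symmetric positive definite matrices via generalized Bures-Wasserstein geometry. arXiv:2110.10464, 2021.

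Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

Luo, Y. and García Trillos, N. Nonconvex matrix factorization is geodesically convex: Global landscape analysis for fixed-rank matrix optimization from a Riemannian perspective. arXiv:2209.15130, 2022.

Nesterov, Y. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

Nguyen, V. A., Shafieezadeh-Abadeh, S., Kuhn, D., and Mohajerin Esfahani, P. Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. *Mathematics of Operations Research*, 48(1):1–37, 2023.

Park, D., Kyrillidis, A., Bhojanapalli, S., Caramanis, C., and Sanghavi, S. Provable Burer-Monteiro factorization for a class of norm-constrained matrix problems. arXiv:1606.01316, 2016.

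van Hemmen, J. L. and Ando, T. An inequality for trace ideals. *Communications in Mathematical Physics*, 76:143–148, 1980.

Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., and Wang, M. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.

## A. Proof of Proposition 5.1

All three examples have $n=1$, where $d(x,y)=|\sqrt x-\sqrt y|$. Compact intervals are then BW balls, and projecting onto one is clipping.

Let $C=[\lambda_{\min},\lambda_{\max}]=[0.99^2,1.01^2]$, $s\ge100$ and $\eta=1/s$. On $C$, let $f(x)=\frac s2(x-1)^2$. We may take $\beta=s$ and $L=s/20$, since $|f'|\le0.0201s$ on $C$. The domain on which $L$ is measured does not matter. Continuing $f'$ outside $C$ with a small slope $\alpha>0$ keeps $f$ strongly convex and keeps this $L$ valid on any prescribed bounded interval.

We have $\kappa^{3/2}<1.07$ and $\beta'<6s$. Thus $16\kappa^{3/2}L<s$ and $4\sqrt{\beta'}<s$, which gives (8).

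In the variable $u=\sqrt x$, the update is $u\mapsto3u-2u^3$, clipped to $[0.99,1.01]$. Before clipping, it sends $1.01$ to $0.969398$ and $0.99$ to $1.029402$. Started at an endpoint, the iterates therefore alternate between the two endpoints, while $\Sigma^\star=1$. ∎

## B. Proof of Proposition 5.2

Write $\lambda=\lambda_{\min}$. Take $f(x)=\frac\alpha2(x-\lambda)^2$, $C=[\lambda,\lambda+\varepsilon]$ and $x_0=\lambda+\varepsilon$. For small $\varepsilon>0$, this instance satisfies all the hypotheses with the given parameters.

Put $e_k=x_k-\lambda$ and $q=1-4\alpha\eta(\lambda+\varepsilon)$. By (7), $q\in(0,1)$. The unprojected point satisfies

$$x_k(1-2\alpha\eta e_k)^2\ge x_k-4\alpha\eta x_ke_k\ge\lambda+qe_k.$$

Clipping preserves this lower bound because $\lambda+qe_k\in C$. Hence $f(x_k)\ge q^{2k}f(x_0)$, while the optimal value is $0$.

Letting $k\to\infty$ in (9), and then $\varepsilon\to0$, gives

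$$1-\eta\tilde\mu/16\ge(1-4\alpha\eta\lambda)^2\ge1-8\alpha\eta\lambda.$$

Thus $\tilde\mu\le128\alpha\lambda$. ∎

## C. Proof of Proposition 5.3

Take $\Sigma=(1+\varepsilon)^2$. As $\varepsilon\downarrow0$, we have $\tilde\Sigma\to(1-2\eta)^2<1$, so $\Sigma^+=1=\Sigma^\star$ for small $\varepsilon$. The right side of (11) then equals $\varepsilon^2/\eta^2$, while the left side is at least $2\tilde\mu\varepsilon$. So (11) fails for small $\varepsilon$. ∎
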